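\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Dueling Q-Learning Converges under Nearly Greedy Exploration}
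\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dueling Q-learning represents the Q-function as a value plus an advantage, so that one sample changes the estimates of all actions at the sampled state. This sharing destroys the contraction argument behind the classical theory of Q-learning. Existing guarantees assume a stability condition, keep the sharing weak, or modify the update. This paper proves that the unmodified tabular algorithm converges almost surely on every finite discounted Markov decision process, for all value and advantage gains, when it is trained along its own $\eps$-greedy trajectory with diminishing step-sizes. The exploration rate may tend to zero or remain below a positive threshold that is independent of the rewards and transition probabilities. The limit is the optimal Q-function whenever every state-action pair receives infinite total step-size. No mixing condition or unique optimal policy is needed, and finite replay buffers and target tables are allowed. The theorem extends to every positive definite sharing matrix that satisfies a maximum principle. Two examples show that neither near-greediness nor the condition on state sampling can be dropped.
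\end{abstract}

\section{Introduction}
Tabular Q-learning~\cite{watkins,tsitsiklis} finds the optimal Q-function $Q^\star$ of any finite discounted Markov decision process (MDP), provided that all state-action pairs are updated often enough. Its deep variant~\cite{mnih} is commonly combined with the dueling architecture~\cite{wang}, which has one stream for the state value and another for the advantages. In tabular form~\cite{daley,lee}, with $m$ actions and $Q=V+A$, a temporal-difference error $\delta$ at the pair $(s,a)$ produces the update
\begin{equation}\label{eq:av}
V(s)\leftarrow V(s)+\eta\alpha\delta,\qquad
A(s,b)\leftarrow A(s,b)+\eta\beta\bigl(\one\{b=a\}-1/m\bigr)\delta\quad\text{for all }b.
\end{equation}
Here $\eta$ is the step-size and $\alpha,\beta>0$ are the gains. The usual architecture has $\alpha=\beta$, and $m\alpha=\beta$ gives standard Q-learning. The basic question is whether \eqref{eq:av} converges to $Q^\star$.

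Lee~\cite{lee} wrote \eqref{eq:av} as preconditioned Q-learning. For a fixed sampling distribution $d$, he proved error bounds under the hypothesis that a joint spectral radius (JSR) is less than one. For general MDPs, he verified this hypothesis when $\eta\beta d_{\max}\le1$ and
\[
|m\alpha-\beta|<\beta\,\frac{d_{\min}(1-\gamma)}{d_{\max}(1+\gamma)},
\]
where $\gamma$ is the discount factor. This is a neighborhood of standard Q-learning, and it excludes $\alpha=\beta$ for every $m\ge2$. A fixed distribution also leaves out the usual way of training the method, in which the agent acts $\eps$-greedily with respect to its current estimate.

We show that this feedback from the estimate to the behavior makes the algorithm converge for all gains. Our main result, Theorem~\ref{thm:main}, provides a threshold $\eps_0>0$ that, for a single trajectory, depends only on the numbers of states and actions, on $\gamma$, and on $\alpha/\beta$. If the step-sizes are nonincreasing and square-summable, and a non-greedy action is eventually chosen with probability at most $\eps_0$, then the iterates converge almost surely. The limit is $Q^\star$ under the usual condition of sufficient exploration. For instance, the single schedule
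\[
\eta_k=(k+1)^{-2/3},\qquad \eps_k=1/\log(k+3)
\]
gives $Q_k\to Q^\star$ on every communicating MDP, for every discount factor and every pair of gains. The same holds with the replay buffer, target table and double target used in~\cite{wang}.

The proof rests on policy improvement. A maximum principle shows that updates of one greedy action cannot erase the value supported by another. Exploration can erase it, but only at a state that has been visited many times. Such a state has settled near the value of some policy, and we prove that it never afterwards falls much below that value. An induction on the number of states being updated then rules out persistent oscillation, however unequal the visit frequencies are.

The result is asymptotic. The threshold produced by the proof is very small, and we obtain neither its sharp value nor a convergence rate. Its size plays no role when the exploration rate tends to zero.

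\section{Related Work}
Wang et al.~\cite{wang} proposed the dueling architecture on empirical grounds. Tang et al.~\cite{tang} proved convergence for VA-learning, which uses a different update, and listed the off-policy stability of the dueling parameterization as an open question. Daley et al.~\cite{daley} derived \eqref{eq:av} with equal gains and introduced regularized dueling Q-learning (RDQ). Nagarajan et al.~\cite{nagarajan} obtained similar sharing from a mean-expansion layer. Our theorem also covers their tabular method and the unpenalized, or hard, form of RDQ.

The closest convergence results are those of Lee~\cite{lee}, whose Q-space form of the update we use, and of Saha et al.~\cite{saha}. The latter prove almost sure convergence and finite-time bounds for V-SHARE, which adds importance weights to the advantage update. They assume a fixed ergodic behavior policy. They also require the advantage gain to be large enough to restore a sup-norm contraction, or the ratio of the value and advantage step-sizes to vanish. Both papers give rates, which we do not. Our theorem allows any fixed amount of sharing and a behavior policy that depends discontinuously on the iterate.

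Dueling Q-learning is also an instance of Q-learning with linear function approximation. Melo et al.~\cite{melo} gave a sufficient condition for convergence under a fixed behavior policy. For adaptive, softened greedy policies, Meyn~\cite{meyn} and Liu et al.~\cite{liu} established boundedness. Convergence does not follow from this, and Mehta and Meyn~\cite{mehta} showed that it cannot be guaranteed for general features under $\eps$-greedy training. The regime in which the behavior is greedy in the limit with infinite exploration goes back to the tabular analysis of Singh et al.~\cite{singh}.

Several of our tools have classical sources. The maximum principle and the obstacle problem of Section~\ref{sec:max} come from potential theory~\cite{landkof}. Lemma~\ref{lem:track} is a form of the boundedness theorem for successive projections~\cite{aharoni,meshulam}. We prove boundedness by rescaling, as in~\cite{tsitsiklis}, and our use of finitely many critical values is in the spirit of~\cite{benaim}.

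\section{Preliminaries}
\subsection{Notation}
The symbol $\norm{\cdot}$ denotes the sup norm and its induced matrix norm. We write $e_a$ for a standard basis vector, $\one$ for the all-ones vector, $\one\{\cdot\}$ for an indicator, and $x_+=\max\{x,0\}$. Time intervals consist of integers. A sequence \emph{varies by at most $\theta$} on an interval if any two of its terms there are within distance $\theta$.

\subsection{Discounted Markov decision processes}
The state set $\Sset$ and action set $\Aset$ are finite, $m=|\Aset|$, and $\gamma\in(0,1)$. Rewards are bounded random variables with means $R(s,a)$, and $P(s'\mid s,a)$ are the transition probabilities. A row of $P$ may sum to less than one. The missing mass then represents the end of an episode, where the continuation value is zero. The Bellman operator
\[
F(Q)(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_bQ(s',b)
\]
has the unique fixed point $Q^\star$. For a sequence of tables $Q_k$ and pairs $(s_k,a_k)$, put
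\[
v_k(s)=\max_aQ_k(s,a),\qquad y_k=F(Q_k),\qquad \Delta_k=y_k(s_k,a_k)-Q_k(s_k,a_k).
\]
An action $a$ is \emph{greedy} at state $s$ and time $k$ if $Q_k(s,a)=v_k(s)$.

\subsection{Relaxed projections}
The following lemma bounds the estimates at one state in terms of their targets, without any assumption on relative action frequencies. Its proof is in Appendix~\ref{app:proj}.

\begin{lemma}\label{lem:track}
For every symmetric positive definite matrix $K$ there is $C_K<\infty$ with the following property. If
\[
x_{k+1}=x_k+\eta_k\bigl(b_k-x_k(a_k)\bigr)Ke_{a_k},\qquad 0\le\eta_kK_{a_ka_k}\le1,\qquad |b_k|\le b,
\]
then $\norm{x_k}\le C_K(\norm{x_0}+b)$ for all $k$. If also $\sum_k\eta_k\one\{a_k=a\}=\infty$ for every $a$, then $\limsup_k\norm{x_k}\le C_Kb$.
\end{lemma}

\section{Deterministic dueling Q-learning}
This section proves a convergence theorem for individual sequences of tables. Section~\ref{sec:stoch} then shows that almost every run of the sampled algorithm satisfies its hypotheses.

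\subsection{Sharing matrices and the maximum principle}\label{sec:max}
Summing the two increments in \eqref{eq:av} gives
\begin{equation}\label{eq:K}
Q(s,\cdot)\leftarrow Q(s,\cdot)+\eta\delta Ke_a,\qquad K=\beta I+(\alpha-\beta/m)\one\one^\top.
\end{equation}
The matrix $K$ has eigenvalue $m\alpha$ on the action-common direction and $\beta$ on its orthogonal complement. We need only the following properties.

\begin{definition}
A matrix $K\in\R^{m\times m}$ is \emph{admissible} if it is symmetric positive definite and satisfies the maximum principle: for every nonzero vector $\lambda\ge0$, every maximizer $a$ of $(K\lambda)(a)$ has $\lambda(a)>0$.
\end{definition}

Every positive definite $K=\beta I+\kappa\one\one^\top$ with $\beta>0$ is admissible, because $K\lambda$ and $\lambda$ have the same maximizers. This includes \eqref{eq:K} for all $\alpha,\beta>0$, hard RDQ with $K=I+\one\one^\top$, and mean expansion with $K=(I+t\one\one^\top)^2$, $t\ge0$. Another example is $K=(I+L)^{-1}$, where $L$ is the Laplacian of a weighted similarity graph on the actions. Indeed, $q=K\lambda$ has positive sum, so $\lambda(a)=q(a)+(Lq)(a)>0$ at a maximizer of $q$.

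Fix an admissible $K$ and a number $c\in(0,1]$. From now on, a \emph{constant} depends only on $|\Sset|,m,\gamma,K$ and $c$. The letter $C$ denotes a constant, at least one, that may change from line to line. Thresholds described as small in terms of other quantities may also depend on these five parameters. None of them depends on $P$ or $R$.

For $q\in\R^m$ and $\ell\in\R$, let $\lambda^\ell(q)$ minimize $\frac12\lambda^\top K\lambda-\lambda^\top(q-\ell\one)$ over $\lambda\ge0$. It is the unique solution of
\begin{equation}\label{eq:kkt}
\lambda\ge0,\qquad q-K\lambda\le\ell\one,\qquad (q-K\lambda)(a)=\ell\ \text{ whenever }\lambda(a)>0.
\end{equation}
Thus $\lambda^\ell(q)$ records how far each action must be updated downward to bring $q$ below the level $\ell$. In these coordinates, greedy updates of different actions do not interact.

\begin{lemma}\label{lem:excess}
There is a constant $\Lambda\ge1$ such that the following hold, with $\lambda=\lambda^\ell(q)$.
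\begin{enumerate}
\item[(a)] The map $\lambda^\ell$ is $\Lambda$-Lipschitz, and $\norm{\lambda}\le\Lambda(\max q-\ell)_+$.
\item[(b)] If $a$ maximizes $q$, then $\lambda(a)\ge(\max q-\ell)/\Lambda$.
\item[(c)] If $\lambda(a)>|t|$, then $\lambda^\ell(q+tKe_a)=\lambda+te_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\lambda'=\lambda^\ell(q')$, the conditions \eqref{eq:kkt} give $(\lambda-\lambda')^\top K(\lambda-\lambda')\le(\lambda-\lambda')^\top(q-q')$. This proves the Lipschitz bound. Comparison with $q'=q-(\max q-\ell)_+\one$, for which $\lambda'=0$, completes (a).

In (b) we may assume $\max q>\ell$, so that $\lambda\ne0$. For $b$ in the support of $\lambda$,
\[
(K\lambda)(a)\ge q(a)-\ell\ge q(b)-\ell=(K\lambda)(b).
\]
The maximum of $K\lambda$ is attained on that support, so $a$ also maximizes $K\lambda$. The set of unit vectors $\mu\ge0$ for which $a$ maximizes $K\mu$ is compact, and $\mu(a)>0$ on it. Hence $\lambda(a)\ge\norm\lambda/C$. Since $\max q-\ell\le\norm K\norm\lambda$, part (b) follows.

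For (c), the pair $(q+tKe_a,\lambda+te_a)$ satisfies \eqref{eq:kkt}.
\end{proof}

\subsection{Greedy paths at one state}
We regard exploration and noise as perturbations of greedy updates, and normalize the trajectory to have diameter at most one.

\begin{definition}\label{def:path}
Consider tables $Q_{k_0},\dots,Q_{k_1}$ with pairs $(s_k,a_k)$ and weights $h_k\ge0$. Set
\[
N_{k,l}(s,a)=\sum_{k\le i<l}h_i\one\{(s_i,a_i)=(s,a)\},\qquad N_{k,l}(s)=\sum_aN_{k,l}(s,a).
\]
An index $i$ with $h_i>0$ is a \emph{play} of $a_i$ at $s_i$. For $\zeta\in(0,1]$, the sequence is a \emph{$\zeta$-path} if the following hold for all $k_0\le k\le l\le k_1$ and all $s,a,s'$.
\begin{enumerate}
\item[(P1)] $\norm{Q_l-Q_k}\le1$. At every play $i$, the action $a_i$ is greedy at $s_i$, $h_i\le\zeta$, and $|\Delta_i|\le1$.
\item[(P2)] $\bigl\|Q_l(s,\cdot)-Q_k(s,\cdot)-\sum_{k\le i<l,\ s_i=s}h_i\Delta_iKe_{a_i}\bigr\|\le\zeta(1+N_{k,l}(s))$.
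\item[(P3)] $cP(s'\mid s,a)N_{k,l}(s,a)\le2+2N_{k,l}(s')$.
\end{enumerate}
\end{definition}

We call $N_{k,l}(s)$ the weight of $s$ on $[k,l]$. The restriction of a $\zeta$-path to a subinterval is again a $\zeta$-path. At a play, $\Delta_i=y_i(s_i,a_i)-v_i(s_i)$. By (P1) and (P2),
\begin{equation}\label{eq:small}
N_{k,l}(s)\le\zeta\quad\Longrightarrow\quad\norm{Q_l(s,\cdot)-Q_k(s,\cdot)}\le C\zeta,
\end{equation}
which applies in particular to a single step. Total weights are not bounded, so the accumulated perturbation in (P2) can be large even for small $\zeta$.

\begin{lemma}\label{lem:one}
On a $\zeta$-path, fix $s$ and $k\le l$, and put $\nu=\zeta(1+N_{k,l}(s))$.
\begin{enumerate}
\item[(a)] Let $a$ be greedy at $s$ at time $k$. If $v_k(s)\ge b$ and $y_i(s,a)\ge b$ for $k\le i<l$, then $v_l(s)\ge b-C\nu$.
\item[(b)] If $\Delta_i\le0$ at every play at $s$ in $[k,l)$, then $v_l(s)\le v_k(s)+C\nu$.
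\item[(c)] If the vector $v$ varies by at most $\theta$ on $[k,l]$ and $N_{k,l}(s,a)\ge1/m$, then $|y_l(s,a)-v_l(s)|\le C(\theta+\nu)$.
\item[(d)] $\bigl|\sum_{k\le i<l,\ s_i=s}h_i\Delta_i\bigr|\le C(1+\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\in[k,l]$, let $q_i=Q_k(s,\cdot)+\sum_{k\le j<i,\ s_j=s}h_j\Delta_jKe_{a_j}$. Then $\norm{q_i-Q_i(s,\cdot)}\le\nu$, and applying $\one^\top K^{-1}$ to $q_l-q_k$ proves (d).

For a level $\ell$ to be chosen, let $\lambda_i=\lambda^\ell(q_i)$. This vector changes only at plays at $s$. Lemma~\ref{lem:excess} gives
\begin{equation}\label{eq:lower}
\lambda_i(a')\ge(v_i(s)-\ell)/\Lambda-\Lambda\nu\qquad\text{if $a'$ is greedy at $s$ at time $i$.}
\end{equation}
Put $C_1=\Lambda(\Lambda+2)$ and $C_2=\Lambda(C_1+1)$. Since $|h_i\Delta_i|\le\nu$, \eqref{eq:lower} and Lemma~\ref{lem:excess}(c) show that, at a play at $s$,
\begin{equation}\label{eq:decouple}
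v_i(s)\ge\ell+C_1\nu\quad\Longrightarrow\quad\lambda_{i+1}=\lambda_i+h_i\Delta_ie_{a_i}.
\end{equation}
By Lemma~\ref{lem:excess}(a), the inequality on the left holds at any time with $\norm{\lambda_i}\ge C_2\nu$.

For (a), take $\ell=b-\Lambda(C_2+\Lambda+1)\nu$. By \eqref{eq:lower}, $\lambda_i(a)\ge(C_2+1)\nu$ whenever $a$ is greedy and $v_i(s)\ge b$, and in particular at $i=k$. We claim that $\lambda_i(a)\ge C_2\nu$ throughout. If this holds at time $i$, then \eqref{eq:decouple} applies, so the coordinate can decrease only at a play of $a$ with $\Delta_i<0$. At such a play $v_i(s)>y_i(s,a)\ge b$. The coordinate is then at least $(C_2+1)\nu$ and loses at most $\nu$. This proves the claim, and hence $v_l(s)\ge\ell$.

For (b), take $\ell=v_k(s)$, so that $\lambda_k=0$. When $\norm{\lambda_i}\ge C_2\nu$, the norm cannot increase, by \eqref{eq:decouple}. Otherwise one step increases it by at most $\Lambda\norm K\nu$. Thus $\norm{\lambda_l}\le C\nu$, and \eqref{eq:lower} gives (b).

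For (c), take $\ell=v_k(s)-\theta-C_1\nu$. Now \eqref{eq:decouple} applies at every play at $s$. The sum of $h_i\Delta_i$ over the plays of $a$ at $s$ therefore equals $\lambda_l(a)-\lambda_k(a)$, whose absolute value is at most $C(\theta+\nu)$ by Lemma~\ref{lem:excess}(a). Each of these $\Delta_i$ is within $2\theta$ of $y_l(s,a)-v_l(s)$. Divide by $N_{k,l}(s,a)$.
\end{proof}

The next lemma shows that the current value of a well-visited state is supported by a recently played action.

\begin{lemma}\label{lem:support}
For each $\theta\in(0,1/2]$ there is $T=T(\theta)\ge1$ such that the following hold for $k\le l$ on every $\zeta$-path with $\zeta$ small in terms of $\theta$.
\begin{enumerate}
\item[(a)] If $N_{k,l}(s)\ge T$, there is a play $i\in[k,l)$ at $s$ with $N_{i,l}(s)\le T+1$ and $\min\{v_i(s),y_i(s,a_i)\}\ge v_l(s)-2\theta$.
\item[(b)] If $|v_k(s)|\le b$ and $\norm{y_i}\le b$ on $[k,l]$, then $|v_l(s)|\le b+2\theta$.
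\end{enumerate}
\end{lemma}
\begin{proof}
Take $T=3C/\theta$, with $C$ as in Lemma~\ref{lem:one} and \eqref{eq:small}, and require $C\zeta(T+2)\le\theta/2$. Let $k'\in[k,l]$ be the last time with $N_{k',l}(s)\ge T$, or $k'=k$ if there is none. Then $N_{k',l}(s)\le T+1$. Consider the plays at $s$ in $[k',l)$. If their weight is at least $T$, Lemma~\ref{lem:one}(d) shows that some play has $\Delta_i\ge-\theta$ and some play has $\Delta_i\le\theta$.

If there is a play with $\Delta_i\ge-\theta$, let $i$ be the last one. Lemma~\ref{lem:one}(b) on $[i+1,l]$ and \eqref{eq:small} give
\[
v_l(s)\le v_i(s)+\theta\le y_i(s,a_i)+2\theta.
\]
If there is none, then $k'=k$ and $v_l(s)\le v_k(s)+\theta$. This proves (a) and the upper bound in (b). For the lower bound, apply Lemma~\ref{lem:one}(a) with the level $-b-\theta$. Start from a play with $\Delta_i\le\theta$ if $N_{k',l}(s)\ge T$, and from time $k$ otherwise.
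\end{proof}

\subsection{Greedy paths in Q-space}
Lemma~\ref{lem:one}(a) loses its force once the weight of a state is of order $1/\zeta$. We handle such states by showing that they settle near one of finitely many values.

For $Z\subset\Sset$ and $\pi:Z\to\Aset$, let $w^{Z,\pi}$ be the unique solution of
\[
w(s)=R(s,\pi(s))+\gamma\sum_{s'}P(s'\mid s,\pi(s))w(s')\quad(s\in Z),\qquad w(s)=v_{k_0}(s)\quad(s\notin Z).
\]
Let $\Cset$ be the set of all coordinates of these vectors. Its size is at most the constant $|\Sset|(m+1)^{|\Sset|}$. Subtracting the equation for $w^{Z,\pi}$ from the definition of $y_l$ gives
\begin{equation}\label{eq:critical}
\max_{s\in Z}|v_l(s)-w^{Z,\pi}(s)|\le\frac1{1-\gamma}\max_{s\in Z}\Bigl(|y_l(s,\pi(s))-v_l(s)|+\sum_{s'\notin Z}P(s'\mid s,\pi(s))\,|v_l(s')-v_{k_0}(s')|\Bigr).
\end{equation}

\begin{lemma}\label{lem:rest}
Let $\theta\in(0,1/2]$, let $T_*=\theta^{-|\Sset|-1}+1$, and let $\zeta(1+T_*)\le\theta$. Suppose that $v$ varies by at most $\theta$ on an interval $[k,l]$ of a $\zeta$-path. Then there are $Z\subset\Sset$ and $\pi:Z\to\Aset$ such that $N_{k,l}(s)\le T_*$ for $s\notin Z$, and for each $s\in Z$:
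\begin{enumerate}
\item[(a)] there is a play $i\in[k,l)$ of $\pi(s)$ at $s$ with $N_{i,l}(s)\le T_*$;
\item[(b)] $|y_l(s,\pi(s))-v_l(s)|\le C\theta$ and $\sum_{s'\notin Z}P(s'\mid s,\pi(s))\le C\theta$;
\item[(c)] $v_l(s)$ is within $C\theta$ of $\Cset$.
\end{enumerate}
\end{lemma}
\begin{proof}
One of the intervals $[\theta^{-p},\theta^{-p-1})$, $0\le p\le|\Sset|$, contains none of the numbers $N_{k,l}(s)$. Fix such a $p$ and let $Z=\{s:N_{k,l}(s)\ge\theta^{-p-1}\}$. For $s\in Z$, choose $k'\ge k$ with $\theta^{-p-1}\le N_{k',l}(s)\le T_*$, and let $\pi(s)$ be an action of largest weight at $s$ on $[k',l]$. This weight is at least $\theta^{-p-1}/m$. Part (a) follows, and Lemma~\ref{lem:one}(c) gives the first bound in (b). A state $s'\notin Z$ has weight less than $\theta^{-p}$, so (P3) gives $P(s'\mid s,\pi(s))\le4m\theta/c$. Finally, (c) follows from (b), (P1) and \eqref{eq:critical}.
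\end{proof}

\begin{definition}
A path is \emph{$(\theta,M)$-tame} if there are times $k_0=t_0\le\dots\le t_M=k_1$ such that $v$ varies by at most $\theta$ on each piece $[t_{p-1},t_p]$.
\end{definition}

On a tame path, apply Lemma~\ref{lem:rest} to every piece. We say that $s$ \emph{rests at $t_p$} if it belongs to the set $Z$ of the piece $[t_{p-1},t_p]$. It is essential that the constants in the next two results do not depend on $M$.

\begin{lemma}\label{lem:ratchet}
Consider a $(\theta,M)$-tame $\zeta$-path, with $\theta\le1/2$ and $\zeta$ small in terms of $\theta$ and $M$. If $s$ rests at $t$, then $v_l(s)\ge v_t(s)-C\theta$ for all $l\ge t$.
\end{lemma}
\begin{proof}
Let $G_p$ be the maximum of zero and all differences $v_{t_q}(s)-v_{t_{q'}}(s)$, where $q\le q'\le p$ and $s$ rests at $t_q$. Then $G_0=0$ and $G_p\le G_{p-1}+\theta$. It suffices to prove $G_M\le C\theta$.

Suppose that $u$ is the last time, up to and including $t_p$, at which $s$ rests. Let $Z$, $\pi$ and the play $i$ be given by Lemma~\ref{lem:rest} for the piece ending at $u$. Then $N_{i,t_p}(s)\le MT_*$. Every $s'\in Z$ rests at $u$, so $v_j(s')\ge v_u(s')-G_p-\theta$ for $j\in[i,t_p]$. The other states lose at most one. By Lemma~\ref{lem:rest}(b),
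\[
y_j(s,\pi(s))\ge v_u(s)-\gamma G_p-C\theta,\qquad j\in[i,t_p].
\]
Also $v_i(s)\ge v_u(s)-\theta$. If $\zeta(1+MT_*)\le\theta$, Lemma~\ref{lem:one}(a) yields
\begin{equation}\label{eq:lastrest}
v_{t_p}(s)\ge v_u(s)-\gamma G_p-C_3\theta.
\end{equation}
We take the constant $C_3$ large enough to serve in Lemma~\ref{lem:rest}(c) as well.

Put $J=1+3/(1-\gamma)$. Among the numbers $g=(2C_3+1)\theta J^q$, $0\le q\le|\Cset|^2$, there is one for which no difference of two elements of $\Cset$ lies in $(g,Jg]$. Fix it, and put $\Gamma=3g/(1-\gamma)$. Note that $\Gamma\le C\theta$. We prove $G_p\le\Gamma$ by induction.

Assume $G_{p-1}\le\Gamma$, so that $G_p\le\Gamma+\theta$. Let $s$ rest at $t\le t_p$, and let $u$ be as above. Then $v_t(s)-v_u(s)\le\Gamma+\theta$. Replace both values by nearest points of $\Cset$. The resulting difference is at most $\Gamma+(2C_3+1)\theta\le Jg$, hence at most $g$. Therefore $v_t(s)-v_u(s)\le2g$, and \eqref{eq:lastrest} gives
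\[
v_t(s)-v_{t_p}(s)\le2g+\gamma(\Gamma+\theta)+C_3\theta\le3g+\gamma\Gamma=\Gamma.\qedhere
\]
\end{proof}

The quantity that contracts is the largest future loss of value,
\[
D(t)=\max\{v_k(s)-v_l(s):\ s\in\Sset,\ t\le k\le l\le k_1\}\in[0,1].
\]

\begin{proposition}\label{prop:contract}
Consider a $(\theta,M)$-tame $\zeta$-path, with $\theta\le1/2$ and $\zeta$ small in terms of $\theta$ and $M$. Let $t\le t'$. Suppose that, for each $s$, either $N_{t,t'}(s)\ge T(\theta)$ or $v(s)$ varies by at most $\theta$ on the whole path. Then
\[
D(t')\le\gamma D(t)+C\theta.
\]
\end{proposition}
\begin{proof}
Let $t'\le k\le l$. Only states with $N_{t,t'}(s)\ge T$ need attention. Let $i$ be the play given by Lemma~\ref{lem:support}(a) on $[t,k]$, and put $b=v_k(s)-2\theta-\gamma D(t)$. Then $v_i(s)\ge b$, and for all $j\ge i$,
\[
y_j(s,a_i)\ge y_i(s,a_i)-\gamma D(t)\ge b.
\]
Since $N_{i,k}(s)\le T+1$, Lemma~\ref{lem:one}(a) shows, for small $\zeta$, that
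\begin{equation}\label{eq:short}
v_j(s)\ge b-\theta\qquad\text{whenever } j\ge k\text{ and }N_{k,j}(s)\le MT_*.
\end{equation}
This settles the case $N_{k,l}(s)\le MT_*$. Otherwise there is a $p$ such that $s$ rests at $t_p$ and $[t_{p-1},t_p)$ meets $[k,l)$. Take the first such $p$. Then \eqref{eq:short} holds at $j=\max\{k,t_{p-1}\}$, so $v(s)\ge b-2\theta$ on that piece. If $l>t_p$, apply Lemma~\ref{lem:ratchet}. In either case $v_l(s)\ge b-C\theta$.
\end{proof}

So far tameness has been a hypothesis. We now prove that it always holds, with a number of pieces independent of the length of the path.

\begin{theorem}\label{thm:tame}
For every $\theta\in(0,1/2]$ there are $M<\infty$ and $\zeta>0$, depending only on $\theta,|\Sset|,m,\gamma,K$ and $c$, such that every $\zeta$-path is $(\theta,M)$-tame.
\end{theorem}
\begin{proof}
We prove the following by induction on $j$. For every $\theta$ there are $M_j(\theta)$ and $\zeta=\zeta_j(\theta)$ such that a $\zeta$-path is $(\theta,M_j(\theta))$-tame whenever all states outside some set $Y$ of size $j$ have total weight at most $\zeta$. The case $j=0$ follows from \eqref{eq:small}, and $j=|\Sset|$ is the theorem.

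Let $j\ge1$. Fix $\sigma\in(0,\theta]$, to be chosen at the end. Let $T=T(\sigma)$, choose an integer $n_0$ with $\gamma^{n_0}\le\sigma$, and put $n_1=\lceil|\Sset|/\sigma\rceil+2$. Throughout, $\zeta$ is small in terms of $\sigma$ and $j$. By \eqref{eq:small}, $v(s)$ varies by at most $\sigma$ on the whole path for $s\notin Y$.

Divide the path into consecutive \emph{epochs}, which share endpoints. An epoch is complete as soon as every state in $Y$ has received weight $T$ in it. The last epoch may be incomplete.

\emph{Step 1: each epoch is tame.} In each epoch some state of $Y$ has weight at most $T+1$. Let $\zeta'=\zeta_{j-1}(\sigma)$ and require $\zeta\le\zeta'/2$. Cut the epoch into at most $2(T+1)/\zeta'+1$ intervals on which this state has weight at most $\zeta'$. The induction hypothesis applies to each interval. Hence the epoch is $(\sigma,M')$-tame, where $M'$ is determined by $\sigma$ and $j$.

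\emph{Step 2: losses over $n_1$ epochs are small.} Call the part of the path after the first $n_0$ epochs the \emph{tail}. If there is no tail, Step~1 suffices. A \emph{stretch} is a union of at most $n_1$ consecutive epochs of the tail. A stretch together with the $n_0$ preceding epochs is a $(\sigma,(n_0+n_1)M')$-tame path. Apply Proposition~\ref{prop:contract} to this path once for each of those $n_0$ epochs. Since $\gamma^{n_0}\le\sigma$, we obtain
\begin{equation}\label{eq:local}
v_l(s)\ge v_k(s)-C_4\sigma\qquad\text{for all $s$ and all $k\le l$ in one stretch,}
\end{equation}
with a constant $C_4\ge1$ independent of $\sigma$.

\emph{Step 3: losses over the whole tail are small.} Call a complete epoch of the tail \emph{calm} if $v$ varies by at most $3C_4\sigma$ on it. In any other complete epoch of the tail, some coordinate rises by more than $3C_4\sigma$. If the same coordinate does so in $r$ epochs of a stretch, then \eqref{eq:local} and (P1) give $2rC_4\sigma\le1$. A stretch thus has at most $|\Sset|/\sigma$ complete epochs that are not calm. In particular, any $n_1-1$ consecutive complete epochs of the tail include a calm one.

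Let $u$ be the end of a calm epoch. For each $s\in Y$, take a final subinterval of the epoch on which $s$ has weight between $1$ and $2$. Lemma~\ref{lem:one}(c) gives an action $\pi(s)$ with $|y_u(s,\pi(s))-v_u(s)|\le C\sigma$. By \eqref{eq:critical} with $Z=Y$, every coordinate of $v_u$ is within $C\sigma$ of $\Cset$.

Now let $k\le l$ be any times in the tail. We can choose $k=i_0\le i_1\le\dots\le i_r=l$ so that consecutive times lie in one stretch and every intermediate time ends a calm epoch. Each point between $v_l(s)$ and a larger value $v_k(s)$ is crossed in one of the steps $i_q\to i_{q+1}$. By \eqref{eq:local}, it is therefore within $C\sigma$ of $\Cset\cup\{v_k(s)\}$. Since $|\Cset|$ is bounded by a constant, comparing lengths gives
\begin{equation}\label{eq:global}
v_l(s)\ge v_k(s)-C\sigma\qquad\text{for all $s$ and all $k\le l$ in the tail.}
\end{equation}

\emph{Step 4: counting the pieces.} Cut the tail whenever $\sum_sv_k(s)$ has risen by $\sigma$ since the previous cut. By (P1), this produces at most $|\Sset|/\sigma+1$ pieces. By \eqref{eq:small}, on each piece the sum exceeds its initial value by at most $2\sigma$. Together with \eqref{eq:global}, this shows that $v$ varies by at most $C_5\sigma$ on each piece, with a constant $C_5\ge1$ independent of $\sigma$. Choose $\sigma=\theta/C_5$. The first $n_0$ epochs add at most $n_0M'$ pieces, which completes the induction.
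\end{proof}

\subsection{Pathwise convergence}
Let $\phi_k$ be the table whose row at $s_k$ is $Ke_{a_k}$ and whose other rows are zero. Consider any sequence satisfying
\begin{equation}\label{eq:rec}
Q_{k+1}=Q_k+\eta_k\Delta_k\phi_k+\xi_k,\qquad \eta_k\ge0,\quad\eta_k\to0.
\end{equation}
Define $W_{k,l}(s,a)$ and $W_{k,l}(s)$ like $N_{k,l}(s,a)$ and $N_{k,l}(s)$, with $\eta_i$ in place of $h_i$. Let $W^{\rm ex}_{k,l}(s)$ be the part of $W_{k,l}(s)$ due to non-greedy actions, and let $X_l=1+\max_{i\le l}\norm{Q_i}$.

\begin{theorem}\label{thm:path}
There is a constant $\eps_0\in(0,1/2]$ with the following property. Suppose that, for some sequence $o_k\to0$, all large $k$, all $l\ge k$, and all $s,a,s'$,
\begin{align}
\Bigl\|\sum_{k\le i<l}\xi_i\Bigr\|&\le o_kX_l,\label{eq:A1}\\
W^{\rm ex}_{k,l}(s)&\le\eps_0W_{k,l}(s)+o_k,\label{eq:A2}\\
cP(s'\mid s,a)W_{k,l}(s,a)&\le W_{k,l}(s')+o_k.\label{eq:A3}
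\end{align}
Then $Q_k$ converges. Its limit satisfies $Q_\infty(s,a)=F(Q_\infty)(s,a)$ at every pair with $W_{0,\infty}(s,a)=\infty$.
\end{theorem}
\begin{proof}
\emph{Rescaling.} Set $h_k=\eta_k$ if $a_k$ is greedy and $h_k=0$ otherwise. By \eqref{eq:A2},
\[
W^{\rm ex}_{k,l}(s)\le2\eps_0N_{k,l}(s)+2o_k,\qquad W_{k,l}(s)\le2N_{k,l}(s)+2o_k.
\]
Suppose that, on an interval $[k_0,k_1]$, the tables vary by at most $\varrho$ and $|\Delta_k|\le\varrho$ whenever $\eta_k>0$. Divide the rewards, tables and errors by $\varrho$. The left side of (P2) is then at most
\[
\norm K\bigl(2\eps_0N_{k,l}(s)+2o_k\bigr)+o_kX_{k_1}/\varrho,
\]
and \eqref{eq:A3} gives (P3) for large $k_0$. Hence, if $2\norm K\eps_0\le\zeta$ and $X_{k_1}/\varrho$ has a fixed bound, the rescaled sequence is a $\zeta$-path once $k_0$ is large. We use this for two constant values of $\zeta$, and the smaller one determines $\eps_0$.

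\emph{Boundedness.} Let $\theta$ be a small constant, and let $\zeta\le\theta$ be as in Lemma~\ref{lem:support}. Suppose that $Q_k$ is unbounded. Fix a large $k_0$. Then choose $k_1$ so that $\norm{Q_{k_1}}=X_{k_1}-1$ is very large, and take $\varrho=3X_{k_1}$. The rescaled sequence is a $\zeta$-path with
\[
\norm R\le\theta,\qquad\norm{Q_{k_0}}\le\theta,\qquad\norm{Q_{k_1}}\ge1/4,
\]
and the sums $\Xi_k=\sum_{k_0\le i<k}\xi_i$ have norm at most $\theta$ on it. Let $\bar v$ be the maximum of $\norm{v_k}$ on $[k_0,k_1]$. Lemma~\ref{lem:support}(b) with $b=\theta+\gamma\bar v$ gives $\bar v\le3\theta/(1-\gamma)$, so $\norm{y_k}\le C\theta$. For each $s$, apply Lemma~\ref{lem:track} along the visits to $s$, with $x_k=(Q_k-\Xi_k)(s,\cdot)$ and $b_k=(y_k-\Xi_k)(s,a_k)$. We get $\norm{Q_{k_1}}\le C\theta$, which is a contradiction for small $\theta$.

\emph{Convergence.} We return to the original scale. Let $\mathcal E$ be the set of pairs with $W_{0,\infty}(s,a)=\infty$. By boundedness, the increments $\eta_k\Delta_k\phi_k$ at the other pairs are absolutely summable. We move them into $\xi_k$ and set their $\eta_k$ to zero. This preserves \eqref{eq:A1}--\eqref{eq:A3}, with a new sequence $o_k$.

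Put $\omega=\limsup_{k,l\to\infty}\norm{v_k-v_l}$, and let $\bar y$ be a cluster point of $y_k$. Then $\limsup_k\norm{y_k-\bar y}\le\omega$. Fix $s$ and let $E=\{a:(s,a)\in\mathcal E\}$. Apply Lemma~\ref{lem:track}, with the principal submatrix $K_{EE}$, to the coordinates in $E$ of $(Q_k-\bar y-\Xi_k)(s,\cdot)$. Letting $k_0\to\infty$ gives
\[
\limsup_k|Q_k(s,a)-\bar y(s,a)|\le C\omega,\qquad a\in E.
\]
Moreover, $Q_l(s,\cdot)-Q_k(s,\cdot)$ is within $o_kX_l$ of the span of $\{Ke_a:a\in E\}$. Since $K_{EE}$ is invertible, the coordinates in $E$ control the norm on this span. Thus, for a constant $C_6$,
\begin{equation}\label{eq:osc}
\limsup_{k,l\to\infty}\norm{Q_k-Q_l}\le C_6\omega,\qquad
\limsup_k|(y_k-Q_k)(s,a)|\le C_6\omega\quad\text{for }(s,a)\in\mathcal E.
\end{equation}

Suppose that $\omega>0$. Put $\theta=1/(2C_6+2)$, and take $M$ and $\zeta$ from Theorem~\ref{thm:tame}. After rescaling by $\varrho=(C_6+1)\omega$, every sufficiently late interval is a $\zeta$-path, and so is $(\theta,M)$-tame. But the rescaled value of $\omega$ is $2\theta$. There are therefore infinitely many disjoint intervals on which $v$ varies by more than $\theta$, and a path containing $M$ of them is not $(\theta,M)$-tame. Hence $\omega=0$, and \eqref{eq:osc} proves both assertions.
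\end{proof}

\section{Stochastic dueling Q-learning}\label{sec:stoch}
\subsection{Q-update}
Algorithm~\ref{alg} is the sampled recursion, with a replay buffer of size $B$ and a target table delayed by at most $B$ steps. With $B=1$, no delay, and $K$ as in \eqref{eq:K}, it generates exactly the tables $Q=V+A$ of \eqref{eq:av}.

\begin{algorithm}[ht]
\caption{Dueling Q-learning with replay and a target table}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $Q_0$, a sharing matrix $K$, and an integer $B\ge1$.
\FOR{$k=0,1,\ldots$}
\STATE Observe $s_k$, choose $a_k$, and draw the reward $r_{k+1}$ and successor $s_k'$ from the MDP.
\STATE Let $Q_k^-=Q_{k-\tau_k}$, where $0\le\tau_k\le\min\{k,B\}$.
\STATE Draw $j=j_k$ uniformly from $\{(k-B+1)_+,\dots,k\}$, independently of the past.
\STATE $\delta_k\leftarrow r_{j+1}+\gamma\max_bQ_k^-(s_j',b)-Q_k(s_j,a_j)$.
\STATE $Q_{k+1}(s_j,\cdot)\leftarrow Q_k(s_j,\cdot)+\eta_k\delta_kKe_{a_j}$, with the other rows unchanged.
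\ENDFOR
\end{algorithmic}
\end{algorithm}

We also allow the double target of~\cite{hasselt}, which replaces the maximum by $Q_k^-(s'_j,b)$ for an action $b$ maximizing $Q_k(s'_j,\cdot)$.

Let $\mathcal G_k$ be the history up to and including $s_k$, and let $\mathcal F_k$ also include $a_k$. The conditions on the data are
\begin{align}
\Prob(a_k\text{ is not greedy at }s_k\mid\mathcal G_k)&\le\eps_0,\label{eq:S1}\\
\Prob(s_{k+1}=s'\mid\mathcal F_k)&\ge cP(s'\mid s_k,a_k)\qquad\text{for all }s'.\label{eq:S2}
\end{align}
Ties may be broken in any way, and exploration may depend on the history. Condition \eqref{eq:S2} holds with $c=1$ along a trajectory, whether continuing or episodic. It holds with $c=\min_sp(s)$ when states are drawn independently from a full-support distribution $p$, as in~\cite{lee}.

\subsection{Almost sure convergence analysis}
\begin{theorem}\label{thm:main}
Let $K$ be admissible, for example the dueling matrix \eqref{eq:K} with any $\alpha,\beta>0$. There is $\eps_0>0$, depending only on $|\Sset|,m,\gamma,K$ and $c$, such that the following holds for all transition probabilities, all bounded rewards, and all $Q_0$ and $B$. Run Algorithm~\ref{alg} with deterministic nonincreasing step-sizes $\eta_k>0$ satisfying $\sum_k\eta_k^2<\infty$. Suppose that, almost surely, \eqref{eq:S1} and \eqref{eq:S2} hold for all large $k$. Then $Q_k$ converges almost surely. The limit equals $Q^\star$ almost surely on the event
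\begin{equation}\label{eq:cover}
\sum_k\eta_k\one\{(s_k,a_k)=(s,a)\}=\infty\qquad\text{for all }(s,a).
\end{equation}
\end{theorem}
\begin{proof}
Take $\eps_0$ from Theorem~\ref{thm:path}, and define $\xi_k$ by \eqref{eq:rec}. Lemma~\ref{lem:noise} in Appendix~\ref{app:noise} proves \eqref{eq:A1}. Let $I_k$ indicate that $a_k$ is not greedy. The series
\[
\sum_k\eta_k\one\{s_k=s\}\bigl(I_k-\E[I_k\mid\mathcal G_k]\bigr),\qquad
\sum_k\eta_k\bigl(\one\{s_{k+1}=s'\}-\Prob(s_{k+1}=s'\mid\mathcal F_k)\bigr)
\]
are $L^2$-bounded martingales and converge almost surely. The first series and \eqref{eq:S1} give \eqref{eq:A2}. Since the step-sizes are nonincreasing,
\[
\sum_{k\le i<l}\eta_i\one\{s_{i+1}=s'\}\le W_{k,l}(s')+\eta_k,
\]
so the second series and \eqref{eq:S2} give \eqref{eq:A3}. Theorem~\ref{thm:path} therefore applies to almost every run. Under \eqref{eq:cover}, the limit is a fixed point of $F$.
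\end{proof}

For the dueling matrix, a common factor of $\alpha$ and $\beta$ can be absorbed into $\eta_k$, so $\eps_0$ depends on the gains only through $\alpha/\beta$. We next verify \eqref{eq:cover} for the $\eps_k$-greedy policy, which chooses a uniform action with probability $\eps_k$ and a greedy action otherwise. An MDP is \emph{communicating} if every state can be reached from every other with positive probability under some sequence of actions.

\begin{corollary}
Let $K$ and $\eta_k$ be as in Theorem~\ref{thm:main}. Use the $\eps_k$-greedy policy, where $\eps_k$ is deterministic, nonincreasing, and eventually at most $\eps_0$. The last condition is automatic if $\eps_k\to0$. Then $Q_k\to Q^\star$ almost surely in each of the following cases.
\begin{enumerate}
\item[(a)] The data follow one trajectory of a communicating MDP, and $\sum_k\eta_k\eps_k^{|\Sset|}=\infty$.
\item[(b)] The states are drawn independently from a full-support distribution, and $\sum_k\eta_k\eps_k=\infty$.
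\end{enumerate}
\end{corollary}
\begin{proof}
By L\'evy's extension of the Borel--Cantelli lemma, a series of uniformly bounded nonnegative adapted variables diverges almost surely on the event that the series of their conditional means diverges. This gives \eqref{eq:cover} in case (b). In case (a), let $p_{\min}$ be the least positive transition probability, and split time into blocks of $|\Sset|$ steps. Given the past, a block ending at index $k$ contains a prescribed pair with probability at least $(p_{\min}\eps_k/m)^{|\Sset|}$. By monotonicity, the sum of $\eta_k\eps_k^{|\Sset|}$ over the block ends diverges. Hence \eqref{eq:cover} holds again.
\end{proof}

\subsection{Examples}
Standard Q-learning needs neither \eqref{eq:S1} nor \eqref{eq:S2}. The following examples show that neither can be deleted from Theorem~\ref{thm:main}. Both use two actions and $\alpha=\beta=1$, so that $K_{11}=K_{22}=3/2$ and $K_{12}=1/2$. There is no replay or delay.

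\begin{example}[No exploration rate works for all MDPs]
Fix $\eps\in(0,1]$. Put $G=K\operatorname{diag}(1-\eps/2,\eps/2)$ and
\[
H(z)=(zI+G)^{-1}G=I-zG^{-1}+O(|z|^2).
\]
The matrix $G^{-1}$ is real and $(G^{-1})_{12}\ne0$. Hence $|H_{11}(z)|+|H_{12}(z)|>1$ for small nonzero imaginary $z$, and therefore also for some $z$ with positive real part. Fix this $z$ and let $\gamma$ be the reciprocal of the sum. Choose complex numbers $u_1,u_2$ of modulus one with $u_aH_{1a}(z)=|H_{1a}(z)|$. The vector $x=\gamma H(z)u$ has first coordinate one, so
\[
G(\gamma ue_1^\top-I)x=zx.
\]
An eigenvalue with positive real part persists when each $u_a$ is replaced by a nearby root of unity $\exp(2\pi\mathrm i\,j_a/n)$.

Take $\Sset=\mathbb Z/n\mathbb Z$, and let action $a$ move $s$ to $s+j_a$. The rewards are $0$ for action $1$ and $-1$ for action $2$, plus an independent random sign. Then $Q^\star(s,\cdot)=(0,-1)$. Draw states independently and uniformly, act $\eps$-greedily, and let $\eta_k=1/(k+1)$. Conditions \eqref{eq:S2} and \eqref{eq:cover} hold. Near $Q^\star$, the mean update is linear in $Q-Q^\star$. On tables of the form $\exp(2\pi\mathrm i\,s/n)x(a)$, it acts as $n^{-1}G(\gamma ue_1^\top-I)$, so it is unstable.

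Pemantle's theorem~\cite[Theorem~1]{pemantle} states that a stochastic approximation with these step-sizes has probability zero of converging to a zero of its mean field if the following hold near that zero: the field is $C^2$, its Jacobian at the zero has an eigenvalue with positive real part, and the martingale noise $U_k$ is bounded, with the conditional mean of $(w^\top U_k)_+$ bounded away from zero uniformly over unit vectors $w$. The last condition holds here because of the random signs and the invertibility of $K$. Thus $\Prob(Q_k\to Q^\star)=0$.
\end{example}

\begin{example}[Arbitrary state schedules are not allowed]
Let $\Sset=\{0,1,2,3\}$ and $\gamma=0.95$. At $s\ge1$, both actions lead to $s-1$ with reward $0$. At state $0$, action $1$ leads to state $2$ with reward $0$, and action $2$ leads to state $3$ with reward $-0.3$. Fix a small $\theta>0$, and act $\eps_k$-greedily with $\eps_k\le\theta$, $\sum_k\eta_k^2\le\theta^3$ and $\sum_k\eta_k\eps_k=\infty$. These conditions allow $\eps_k\to0$.

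To \emph{fit} a state means to sample it repeatedly until both of its Bellman residuals have absolute value at most $\theta$. Its targets are constant meanwhile, so a fit ends almost surely by Lemma~\ref{lem:track}. By the maximal inequality for martingales, with probability at least $1-\theta$, non-greedy actions receive step-size $O(\theta)$ in every interval of total step-size at most $7$. We work on this event and suppress errors of order $\theta$.

Start with $(v(1),v(2),v(3))=(0,-1,0)$, and repeat the following cycle.
\begin{enumerate}
\item Fit state $0$, which gives $Q(0,\cdot)=(-0.95,-0.3)$. Then fit state $3$, which changes the target of the pair $(0,2)$ to $-1.2025$.
\item Sample state $0$ until $v(0)\le-\gamma^{-2}\approx-1.108$. The entry $Q(0,2)$ falls by about $0.808$, and $Q(0,1)$ falls by one third of this, to about $-1.219$. Action $2$ thus remains greedy, with residual below $-0.09$, and this phase uses total step-size less than $7$.
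\item Fit states $2,3,1,0,2,1$ in this order. Their values become $0,0,-1/\gamma,0,-1,0$, which restores the starting configuration.
\end{enumerate}
The errors do not accumulate. The stopping rule resets the low value in each cycle, and the error in the high value is multiplied by $\gamma^3$ before new errors of order $\theta$ are added. Both coordinates of $K^{-1}Q(s,\cdot)$ move by a fixed positive amount in each cycle, for every $s$, so \eqref{eq:cover} holds. Nevertheless $Q_k$ does not converge.
\end{example}

\appendix
\section*{Appendix}
\section{Auxiliary projection facts}\label{app:proj}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Use the inner product $x^\top K^{-1}x'$, with norm $|\cdot|$. The map $J_ax=x-x(a)Ke_a/K_{aa}$ is the orthogonal projection along $Ke_a$. For a set $E$ of indices, let $H_E$ be the span of $\{Ke_a:a\in E\}$. If $a\in E$, then $J_a$ preserves $H_E$ and fixes $H_E^\perp$ pointwise.

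We first show that there is $\rho_E<1$ such that every product $L$ of these projections that uses exactly the indices in $E$ has norm at most $\rho_E$ on $H_E$. We induct on $|E|$, the empty set being trivial. Write $L=L''J_aL'$, where $L'$ uses exactly the indices in $E'=E\setminus\{a\}$. Decompose a unit vector $x\in H_E$ as $x'+x''$, with $x'\in H_{E'}$ and $x''\perp H_{E'}$. Then
\[
|Lx|^2\le1-(1-\rho_{E'}^2)|x'|^2,\qquad |Lx|\le|x'|+|J_ax''|\le|x'|+\rho',
\]
where $\rho'<1$ because the line $H_E\cap H_{E'}^\perp$ is not orthogonal to $Ke_a$. Use the first bound if $|x'|\ge(1-\rho')/2$ and the second otherwise.

Next, let $S_kx=J_{a_k}x+b_kKe_{a_k}/K_{a_ka_k}$. Any composition of these maps has the form $x\mapsto Lx+z$. We claim that $|z|\le Cb$, where $C$ depends only on $K$. Induct on the size of the set $E$ of indices used. Split the composition into consecutive shortest segments that use all of $E$, followed by a remainder that does not. Each segment without its last map, and also the remainder, uses a proper subset of $E$. Their offsets are therefore at most $Cb$, and they lie in $H_E$. The linear part of each full segment contracts $H_E$ by $\rho_E$, so summing a geometric series proves the claim.

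Finally, start from $x_0$ and, independently for each $k$, apply $S_k$ with probability $\eta_kK_{a_ka_k}$ and the identity otherwise. The result after $k$ steps is $L_kx_0+z_k$, and its expectation is $x_k$. Since $|L_kx_0|\le|x_0|$ and $|z_k|\le Cb$, the first assertion follows. If all the sums of step-sizes diverge, the second Borel--Cantelli lemma shows that every index is used infinitely often almost surely. Then $L_k\to0$, and dominated convergence gives the second assertion.
\end{proof}

\section{Stochastic bounds}\label{app:noise}

\begin{lemma}\label{lem:noise}
For Algorithm~\ref{alg} with deterministic, positive, nonincreasing and square-summable step-sizes, \eqref{eq:A1} holds almost surely.
\end{lemma}
\begin{proof}
Here $C'$ denotes a number that may also depend on $B$ and on the reward bound. For $k\ge B$, define the online increment and its average over the buffer by
\[
g_k=\bigl(r_{k+1}+\gamma v_k(s_k')-Q_k(s_k,a_k)\bigr)\phi_k,\qquad \bar g_k=\frac1B\sum_{d=0}^{B-1}g_{k-d},
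\]
where the first formula is used for all indices. We have $\norm{g_k}\le C'X_k$ and $\norm{Q_{k+1}-Q_k}\le C'\eta_kX_k$. The tables $Q_k$, $Q_k^-$ and $Q_{j_k}$ are therefore within $C'\eta_{k-B}X_k$ of each other. For either choice of target, it follows that
\[
\xi_k=\eta_kU_k+\eta_k(\bar g_k-g_k)+\xi_k',\qquad\norm{\xi_k'}\le C'\eta_{k-B}^2X_k,
\]
where $U_k=(g_{j_k}-\bar g_k)+(g_k-\Delta_k\phi_k)$. We bound the sum of each of the three terms over $[k,l)$.

The variable $U_i$ is $\mathcal F_{i+1}$-measurable, has conditional mean zero given $\mathcal F_i$, and satisfies $\norm{U_i}\le C'X_i$. Thus $\sum_i\eta_iU_i/X_i$ converges almost surely. Since $X_i$ is nondecreasing, summation by parts gives $\norm{\sum_{k\le i<l}\eta_iU_i}\le o_kX_l$, with $o_k\to0$.

For $0\le d<B$, shifting the summation index gives
\[
\Bigl\|\sum_{k\le i<l}\eta_i(g_{i-d}-g_i)\Bigr\|\le C'X_l\Bigl(2d\eta_k+\sum_{i\ge k}(\eta_i-\eta_{i+d})\Bigr)\le3BC'\eta_kX_l.
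\]
Finally, $\sum_{k\le i<l}\norm{\xi_i'}\le C'X_l\sum_{i\ge k-B}\eta_i^2$. Adding the three bounds proves the lemma.
\end{proof}

\end{document}
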